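# Naive Perturbation Bootstrap in Adaptive Lasso with a Doubled Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The naive perturbation bootstrap of Minnier, Tian and Cai (2011) refits the adaptive Lasso with random weights on the squared residuals. Das, Gregory and Lahiri (2017) concluded that it cannot be second-order correct, and changed its objective function. We ask whether it is enough to change the tuning parameter of the refit. It is: the penalty must be doubled. We find the leading term of the bootstrap error, which gives a necessary and sufficient condition for second-order correctness. With iid weights the number of active covariates may be $n^{1/2-\delta}$, and the exponent $1/2$ is sharp. After a leverage adjustment of the weights it may be $n^{1-\delta}$ on incoherent designs. Earlier second-order results for the adaptive Lasso allow only $o(n^{1/2})$ active covariates. We also show that the modified perturbation bootstrap, with its original studentization, stops being second-order correct at $n^{3/4}$.

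## 1 Introduction

Suppose that the data follow the linear model
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,$$
with a non-random $n\times p$ design $X$ and iid errors of mean $0$ and variance $\sigma^2$. Let $\mathcal A=\{j:\beta_j\ne0\}$ and $p_0=|\mathcal A|$. Both $p$ and $p_0$ may grow with $n$. Given an initial estimator $\tilde\beta$ and $\gamma>0$, the adaptive Lasso (Alasso) of Zou (2006) is
$$\hat\beta=\arg\min_v\Big[\sum_i(y_i-x_i'v)^2+\lambda_n\sum_j|\tilde\beta_j|^{-\gamma}|v_j|\Big].$$

Minnier, Tian and Cai (2011) approximate the law of $\hat\beta$ by weighting the squared residuals at random and refitting with a tuning parameter $\lambda_n^*$. Das, Gregory and Lahiri (2017) [hereafter DGL] observed that the weighted score is not centered at $\hat\beta$. They concluded that this naive scheme cannot attain an error of $o_p(n^{-1/2})$, even for fixed $p$. Their modified scheme attains it when $p_0=o(n^{1/2}(\log n)^{-3/2})$.

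The parameter $\lambda_n^*$ is at the user's disposal, and we ask whether some value of it repairs the centering. Let $\bar\beta$ and $\bar\beta^*$ be the ordinary and weighted least squares estimators on $\mathcal A$. To leading order there is a vector $B$ with
$$\hat\beta\approx\bar\beta-\lambda_nB,\qquad \beta^*\approx\bar\beta^*-\lambda_n^*B.$$
So $\hat\beta-\beta$ has bias $-\lambda_nB$, whereas $\beta^*-\hat\beta$ has bias $-(\lambda_n^*-\lambda_n)B$. These agree when $\lambda_n^*=2\lambda_n$.

Theorem 1 shows that this choice gives second-order correctness and determines how far one may depart from it. In particular, the lower bound in Theorem 4.1(c) of DGL is false at $\lambda_n^*=2\lambda_n$. Theorem 2 identifies a second centering error, caused by unequal leverages, which appears beyond $p_0=n^{1/2}$ and which no choice of $\lambda_n^*$ removes. Theorem 3 removes it by transforming the weights. The objective function keeps its naive form, and $p_0$ may be as large as $n^{1-\delta}$. Theorem 4 finds the range of the modified bootstrap for comparison.

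We now review the closest work. Chatterjee and Lahiri (2013) proved second-order correctness of the residual bootstrap for the Alasso. Das, Chatterjee and Lahiri (2019) extended the theory to other penalties. For the Alasso they keep both the above bound on $p_0$ and the negative verdict on the naive scheme. Das and Lahiri (2019) treated unpenalized random weighting for fixed $p$, and the third-moment condition and the form of studentization used here go back to them. Camponovo (2015) recentered the pairs bootstrap for the Lasso, and Ng and Newton (2022) gave first-order theory for random weighting.

For least squares in growing dimension see Mammen (1993) and El Karoui and Purdom (2016), who tune iid weights to match the variance under Gaussian designs. Niu et al. (2025, 2026) use leverage-dependent reweighting to remove inversion bias in row sampling. Our parametrization of the weights is borrowed from the coherent potential approximation [cf. Soven (1967)].

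Section 2 defines the procedure and Section 3 lists the assumptions. Sections 4 and 5 treat iid and adjusted weights respectively. Section 6 contains the proofs, and Section 7 concludes.

## 2 The perturbation bootstrap with a free penalty

Let $\xi_1,\dots,\xi_n$ be iid, non-negative and independent of the data, with mean $1$ and variance $1$. Put $W_i=\xi_i-1$ and $\kappa=\mathbf EW_1^3$. Exponential variables have $\kappa=2$. The Beta$(1/2,3/2)$ variables of DGL, multiplied by $4$, have $\kappa=1$. Given weights $G_i\ge0$ and a bootstrap initial estimator $\tilde\beta^*$, define
$$\beta^*=\arg\min_v\Big[\sum_iG_i(y_i-x_i'v)^2+\lambda_n^*\sum_j|\tilde\beta^*_j|^{-\gamma}|v_j|\Big].\tag{2.1}$$

Let $D$ be a $q\times p$ matrix with $q$ fixed, and set $T_n=\sqrt nD(\hat\beta-\beta)$ and $T_n^*=\sqrt nD(\beta^*-\hat\beta)$. Let $X_1$ and $D_1$ consist of the columns in $\mathcal A$. Write
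$$C_{11}=X_1'X_1/n,\qquad H=X_1(X_1'X_1)^{-1}X_1',\qquad h_i=H_{ii},\qquad e=(I-H)y,$$
$$\Sigma=D_1C_{11}^{-1}D_1',\qquad A=n^{-1/2}X_1C_{11}^{-1}D_1'\Sigma^{-1/2}.$$
Then $A'A=I_q$ and $HA=A$. The rows of $A$ are denoted by $A_i'$.

We consider two kinds of weights. The *plain weights* $G_i=\xi_i$ are those of Minnier, Tian and Cai. The *adjusted weights* are
$$G_i=1+\frac{t_i}{1-h_it_i},\qquad t_i=\frac{W_i}{\sqrt{1-h_i^2}},\tag{2.2}$$
with $G_i=\xi_i$ in the exceptional case that $h_i\ge1/2$ or $h_it_i\ge1/2$. They are non-negative because $(1-h_i)t_i\ge-1$.

The pivots are
$$R_n=\hat\sigma^{-1}\Sigma^{-1/2}T_n,\qquad R_n^*=(\hat\sigma/\sigma^*)\,V^{-1/2}\Sigma^{-1/2}T_n^*,$$
where
$$\hat\sigma^2=\frac{\sum_ie_i^2}{n-p_0},\qquad\sigma^{*2}=\frac{\sum_i\xi_ie_i^2}{n-p_0},\qquad V=\sum_i\frac{A_iA_i'e_i^2}{1-h_i}.$$
Here $V$ is the HC2 matrix of MacKinnon and White (1985). Neither pivot contains a bias correction.

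In the procedure itself, the weights and pivots are computed with the support of $\hat\beta$ in place of $\mathcal A$. They may be defined arbitrarily when an inverse fails to exist. In the assumptions and proofs, the symbols refer to $\mathcal A$. With $\mathbf P_*$ denoting probability given the data and $\mathcal C_q$ the convex Borel sets of $\mathbb R^q$, our object of study is
$$\Delta_n=\sup_{B\in\mathcal C_q}|\mathbf P_*(R_n^*\in B)-\mathbf P(R_n\in B)|.$$

## 3 Assumptions

Let $h=\max_ih_i$, $m=\max_{i\ne j}|H_{ij}|$ and $\beta_{\min}=\min_{j\in\mathcal A}|\beta_j|$. Let $\eta_n>0$ be the smallest eigenvalue of $C_{11}$. The following are to hold for some $\delta\in(0,1/2)$ and all large $n$.

**(A.1)** The columns of $X$ have norm $O(\sqrt n)$ uniformly, $h\le n^{-\delta}$, and $m\sqrt h\le n^{-1/2-\delta}$.

**(A.2)** $\Sigma$ is nonsingular, and $\max_i\|A_i\|=O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.

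**(A.3)** The laws of $\epsilon_1$ and $\xi_1$ do not depend on $n$ and have finite moments of all orders. Each dominates a positive multiple of Lebesgue measure on some interval.

**(A.4)** There is $r_n$ with $r_n+(n\eta_n)^{-1/2}\le n^{-\delta}\beta_{\min}$ such that the event
$$\mathcal E=\{\|\tilde\beta-\beta\|_\infty\le r_n,\ \|\tilde\beta^*-\beta\|_\infty\le r_n\}$$
has unconditional probability $1-O(n^{-1/2-\delta})$.

**(A.5)** The tuning parameters are non-random, and each $\lambda\in\{\lambda_n,\lambda_n^*\}$ satisfies
$$\lambda\beta_{\min}^{-\gamma}\Big(\frac{p_0}{n\eta_n}\Big)^{1/2}\Big(1+\frac{\sqrt n\,r_n}{\beta_{\min}}\Big)\le n^{-\delta},\qquad\lambda r_n^{-\gamma}\ge n^{1/2+\delta}.$$

Since $m\le h$, the leverage conditions in (A.1) hold for every design with $h\le n^{-1/3-\delta}$. If the leverages are comparable, this allows $p_0$ up to order $n^{2/3-\delta}$.

Random designs allow more. Let the rows of $X_1$ be iid centered Gaussian vectors with any nonsingular covariance, multiplied by fixed scalars bounded away from $0$ and $\infty$. Delete row $i$ by the Sherman–Morrison formula and condition on the other rows. Up to logarithmic factors, this gives $h\lesssim p_0/n$, $m\lesssim\sqrt{p_0}/n$ and $\|A_i\|\lesssim n^{-1/2}$. So the leverage conditions and (A.2) hold with probability tending to one when $p_0\le n^{1-2\delta}$.

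Assumption (A.4) plays the part of (A.7) in DGL and permits $p>n$. One may simply take $\tilde\beta^*=\tilde\beta$. Alternatively, suppose that the full design has leverages at most $n^{-\delta}$ and that $(X'X/n)^{-1}$ has bounded diagonal. Then ordinary and weighted least squares satisfy the probability bound with $r_n=n^{-1/2+\varepsilon}$, by (F1) below and the matrix bound in the proof of Lemma 1.

For this $r_n$, and with $\beta_{\min}$ and $\eta_n$ of order one, (A.5) says that
$$n^{(1-\gamma)/2+c}\le\lambda\le n^{-c}\sqrt{n/p_0}\quad\text{for some }c>0.$$
The usual choice $\gamma=1$ is therefore admissible throughout our range of $p_0$.

Assumptions (A.2) and (A.3) are stronger than the moment and Cramér conditions of DGL. As in their work, the results require a minimal signal strength.

## 4 Second-order correctness of the naive perturbation bootstrap

Let $s_j=\operatorname{sgn}(\beta_j)|\beta_j|^{-\gamma}$ for $j\in\mathcal A$, and $\mu_3=\mathbf E\epsilon_1^3/\sigma^3$. The bias of $R_n$ per unit of penalty is $-b$, and its skewness involves a cubic form $K_n$:
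$$b=\frac{\Sigma^{-1/2}D_1C_{11}^{-1}s}{2\sigma\sqrt n},\qquad K_n(u)=\mu_3\sum_i(u'A_i)^3,\qquad\|K_n\|=\sup_{\|u\|=1}|K_n(u)|.$$

**Theorem 1.** *Let (A.1)–(A.5) hold with plain weights, and let $h\le n^{-1/2-\delta}$. Then*
$$\Delta_n=(1+o(1))E_n+O_p(n^{-1/2-\delta/3}),$$
*where $E_n$ is non-random and*
$$E_n\asymp|\lambda_n^*-2\lambda_n|\,\|b\|+|\kappa-1|\,\|K_n\|.$$
*If $\kappa=1$ or $\mu_3=0$, then $E_n=|\lambda_n^*-2\lambda_n|\,\|b\|/\sqrt{2\pi}$.*

Thus the bootstrap is second-order correct exactly when $\sqrt nE_n\to0$. In the usual case where $\kappa=1$ and $\|b\|\asymp n^{-1/2}$,
$$\Delta_n=o_p(n^{-1/2})\quad\Longleftrightarrow\quad\lambda_n^*-2\lambda_n\to0.$$

**Corollary 1.** *Under the conditions of Theorem 1, with $\lambda_n^*=2\lambda_n$ and any $\kappa$, for every $\varepsilon>0$,*
$$\sup_{B\in\mathcal C_q}|\mathbf P_*(T_n^*\in B)-\mathbf P(T_n\in B)|=O_p(n^{-1/2+\varepsilon}).$$

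**Remark 1.** Theorem 4.1(c) of DGL asserts a lower bound of order $\lambda_n/\sqrt n$ for the unstudentized distribution functions, with no relation imposed between $\lambda_n^*$ and $\lambda_n$. Take $p=1$, $x_i=1$, $\beta=\gamma=1$, normal errors, $\lambda_n=n^{1/4}$ and $\lambda_n^*=2n^{1/4}$. Their hypotheses hold, but Corollary 1 contradicts the bound. Their proof of (c) omits the shrinkage terms from the expansions of both estimators. These terms cancel when $\lambda_n^*=\lambda_n$, and for that choice Theorem 1 confirms their rate.

The next result shows that plain weights do need a restriction on $h$.

**Theorem 2.** *Let (A.1)–(A.5) hold with plain weights and $q=1$. Put $\nu_n=\|(I-H)\operatorname{diag}(h_i)A\|$, and suppose that $\nu_n\ge n^{\delta}(n^{-1/2}+h^2)$. Then for every $\varepsilon>0$,*
$$\liminf_n\mathbf P(\Delta_n\ge n^{-\varepsilon}\nu_n)>0.$$
*In particular, second-order correctness fails for every admissible $\lambda_n^*$ and every $\kappa$.*

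For an example, let the contrast be the intercept. Split the first $n/2$ observations into $p_0-1$ groups of equal even size. Give each group a column that is a balanced $\pm$ vector on that group, vanishes elsewhere, and has norm $\sqrt n$. Then $C_{11}=I$, $h\asymp p_0/n$ and $\nu_n=(p_0-1)/n$. Theorem 2 applies when $p_0\asymp n^{c}$ with $1/2<c<2/3$. Hence the exponent $1/2$ in Theorem 1 is sharp.

## 5 Adjusted weights and their higher order properties

### 5.1 Motivation for the adjustment

Changing the $i$th weight alone from $1$ to $G_i$ moves the standardized least squares contrast by $A_ie_it_i$, where
$$t_i=\frac{G_i-1}{1+h_i(G_i-1)}.$$
So it is $t_i$ that should be centered. Plain weights give $\mathbf Et_i\approx-h_i$, which causes the failure in Theorem 2.

The variance of $t_i$ also needs calibration. The residual $e_i$ has variance $\sigma^2(1-h_i)$, and perturbing the other observations adds about $\sigma^2h_i(1-h_i)$. The total is $\sigma^2(1-h_i^2)$, which suggests taking $\mathbf Et_i^2=1/(1-h_i^2)$. These two requirements lead to (2.2). Lemmas 3 and 4 make the argument rigorous.

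### 5.2 Higher order results

**Theorem 3.** *Let (A.1)–(A.5) hold with adjusted weights. Then the conclusions of Theorem 1 hold with no further condition on $h$. In particular, $\kappa=1$ and $\lambda_n^*=2\lambda_n$ give*
$$\Delta_n=O_p(n^{-1/2-\delta/3}).$$

This covers the example following Theorem 2, and the Gaussian and elliptical designs of Section 3 with $p_0\le n^{1-2\delta}$.

The modified bootstrap of DGL refits both estimators to the pseudo-responses $x_i'\hat\beta+\hat\epsilon_iW_i$, where $\hat\epsilon=y-X\hat\beta$ and $\kappa=1$. Let $\check\Delta_n$ be the analogue of $\Delta_n$ for their bias-corrected pivots $\check R_n$ and $\check R_n^*$, which are written out in (6.9).

**Theorem 4.** *Let (A.1)–(A.5) hold with $q=1$, $p=p_0$, $\kappa=1$ and least squares initial estimators. Then*
$$\check\Delta_n=\check E_n+O_p(n^{-1/2-\delta/3}),\qquad\check E_n\asymp n^{-1}\sum_ih_i^2.$$
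*So the modified bootstrap is second-order correct if and only if $\sum_ih_i^2=o(\sqrt n)$. This requires $p_0=o(n^{3/4})$.*

The proof shows that this failure comes from the studentization in $\check R_n^*$. We make no claim about other studentizations of the modified scheme.

## 6 Proofs

### 6.1 Notations

By rescaling we take $\sigma=1$. Put $M=I-H$, $\Lambda=\operatorname{diag}(h_i)$ and $N=H-\Lambda$. Then $\|N\|\le1$, and the columns of $N$ satisfy $\|N_i\|^2=h_i(1-h_i)$ and $\|N_i\|_\infty\le m$. Also $1\le p_0\le nh$. Let
$$\rho=n^{-1/2-\delta},\qquad\omega=n^{-1/2-\delta/2},$$
so that $m\sqrt h\le\rho$ and $\max(\rho,\sqrt{h/n},1/n)\le\omega$. We write $\iota=\sqrt{-1}$, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\phi$ for the standard normal density.

Define
$$\begin{aligned}t_i&=W_i/(1+h_iW_i),&h_0&=h&&\text{for plain weights},\\ t_i&=W_i/\sqrt{1-h_i^2},&h_0&=0&&\text{for adjusted weights}.\end{aligned}$$
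The $t_i$ are independent, each of their moments is uniformly bounded, and
$$\mathbf Et_i=O(h_0),\qquad(1-h_i^2)\mathbf Et_i^2=1+O(h_0),\qquad\mathbf Et_i^3=\kappa+O(h).\tag{6.1}$$
Put $\Theta=\operatorname{diag}(t_i)$, $G=\operatorname{diag}(G_i)$ and
$$J=(I+N\Theta)^{-1},\qquad U=\Theta J,\qquad L=JN.$$
The matrices $U$ and $L$ are symmetric, $J=I-NU$, and $L_{ii}=-N_i'UN_i$.

An event holds *with overwhelming probability* (w.o.p.) if its probability under the joint law of data and weights is $1-O(n^{-k})$ for every $k$. Following Erdős, Knowles and Yau (2013), we write $Y\prec\psi$ or $Y=O_\prec(\psi)$ if $|Y|\le n^\varepsilon\psi$ w.o.p. for every $\varepsilon>0$. Such bounds are uniform in indices and in non-random vectors.

Suppose that $\psi$ is non-random and at least a negative power of $n$, and that each moment of $Y$ is bounded by a power of $n$. Then $Y\prec\psi$ is equivalent to $\|Y\|_{L^k}=O(n^\varepsilon\psi)$ for all $k$ and $\varepsilon$. In that case $\mathbf E_*|Y|\prec\psi$ as well.

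We use three standard facts.

**(F1)** [cf. Whittle (1960)] If $v$ and $B$ are independent of $\epsilon$, then $v'\epsilon\prec\|v\|$ and $\epsilon'B\epsilon-\operatorname{tr}B\prec\|B\|_F$. The first bound holds for any independent centered variables with uniformly bounded moments.

**(F2)** [cf. Boucheron et al. (2005), Theorem 2] Let $Y$ be a function of independent variables, and let $Y^{(i)}$ be its value after resampling the $i$th one. For $k\ge2$,
$$\|Y-\mathbf EY\|_{L^k}\le C_k\Big\|\Big\{\sum_i(Y-Y^{(i)})^2\Big\}^{1/2}\Big\|_{L^k}.$$

**(F3)** [cf. Khorunzhy, Khoruzhenko and Pastur (1996)] If $t$ has bounded cumulants $k_1,k_2,k_3$ and $f$ is smooth, then
$$\mathbf E\,tf(t)=k_1\mathbf Ef(t)+k_2\mathbf Ef'(t)+\tfrac12k_3\mathbf Ef''(t)+O\Big(\mathbf E\big[(1+t^4)\sup_{|x|\le|t|}|f'''(x)|\big]\Big).$$

### 6.2 Preliminary lemmas

Assumptions (A.1)–(A.5) are in force throughout.

**Lemma 1.** *We have $\|J\|+\|U\|+\|L\|\prec1$ and $L_{ii}\prec h$. W.o.p. the matrix $P=X_1(X_1'GX_1)^{-1}X_1'$ exists, and*
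$$P=H-HUH,\qquad PG=H+HUM.$$

*Proof.* Rudelson's inequality [cf. Tropp (2008), Lemma 11] concerns vectors $v_i$ and independent random signs. It bounds the $L^k$ norm of $\|\sum\pm v_iv_i'\|$ by $1.5\sqrt k\max\|v_i\|\,\|\sum v_iv_i'\|^{1/2}$ for $k\ge2\log n$. Symmetrize and apply it with $v_i=|t_i|^{1/2}H_i$. Together with (6.1), this gives $\|H\Theta H\|\prec\sqrt h$.

Hence $\|(N\Theta)^2\|\prec\sqrt h$, and $J=(I-N\Theta)\{I-(N\Theta)^2\}^{-1}$ has norm $O_\prec(1)$. The other bounds follow.

W.o.p. $G-I=(I-\Lambda\Theta)^{-1}\Theta$. Together with $(I+\Theta N)U=\Theta$, this yields
$$U+(G-I)HU=G-I.$$
Therefore $HGH(H-HUH)=H$, which is the first identity. The transposed relation gives $P(G-I)=HU$, so $PG=PGH+P(G-I)M=H+HUM$. ∎

By the Sherman–Morrison formula, replacing $t_i$ by $t_i+x$ has the effect
$$Jv\mapsto Jv-\frac{x\,(Jv)_i}{1+xL_{ii}}L_i,\qquad u'Uv\mapsto u'Uv+\frac{x\,(Ju)_i(Jv)_i}{1+xL_{ii}}.\tag{6.2}$$
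In particular, $(Jv)_i$ and $L_{ii}$ are divided by $1+xL_{ii}$. W.o.p. this factor is $1+o(1)$ for all $i$ and all $|x|\le n^{\delta/2}$.

To take expectations, we multiply $J$ by a smooth function of $\|J\|_F^2/n^2$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty]$. We keep the definitions $U=\Theta J$ and $L=JN$. Every derivative of $J$ in $t$ is then bounded by a power of $n$. W.o.p. nothing changes at any of the points covered by (6.2). The preceding identities may therefore be used inside expectations, with errors smaller than any power of $n$.

**Lemma 2.** *Let $\zeta_0=\frac12X_1(X_1'X_1)^{-1}s$, so that $A'\zeta_0=b$ and $(\lambda_n+\lambda_n^*)\|\zeta_0\|=O(n^{-\delta})$. On $\mathcal E$, w.o.p., both $\hat\beta$ and $\beta^*$ have the signs of $\beta$, and*
$$\begin{aligned}\Sigma^{-1/2}T_n&=A'\epsilon-\lambda_nb+O_\prec(\rho),\\ \Sigma^{-1/2}T_n^*&=A'Ue-(\lambda_n^*-\lambda_n)b+\lambda_n^*A'U\zeta_0+O_\prec(\rho).\end{aligned}$$

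*Proof.* Let $X_1^+=(X_1'X_1)^{-1}X_1'$, whose norm is $(n\eta_n)^{-1/2}$. Define $\zeta$ as $\lambda_n\zeta_0$ with $|\beta_j|$ replaced by $|\tilde\beta_j|$ in $s$. Define $\zeta^*$ likewise from $\lambda_n^*$ and $\tilde\beta^*$. On $\mathcal E$, (A.4) and (A.5) give
$$\|\zeta-\lambda_n\zeta_0\|+\|\zeta^*-\lambda_n^*\zeta_0\|=O(\rho).$$

Consider the vector that vanishes off $\mathcal A$ and equals $\beta_{\mathcal A}+X_1^+P(G\epsilon-\zeta^*)$ on $\mathcal A$. By (F1) and Lemma 1, its sup-norm distance from $\beta$ is $O_\prec((n\eta_n)^{-1/2})$. It therefore has the signs of $\beta$ and satisfies the KKT equations of (2.1) on $\mathcal A$.

For $j\notin\mathcal A$, the $j$th entry of $X'G\{(I-PG)\epsilon+P\zeta^*\}$ is $O_\prec(\sqrt n)$. This is smaller than $\lambda_n^*r_n^{-\gamma}/2$, so the remaining KKT inequalities hold strictly. Since $X_1'GX_1$ is nonsingular, this vector is the unique minimizer.

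The same argument with $G=I$ gives $\hat\beta_{\mathcal A}=\beta_{\mathcal A}+X_1^+(\epsilon-\zeta)$ with the correct support. This also justifies using $\mathcal A$ in the weights and pivots. Subtract, multiply by $\sqrt n\Sigma^{-1/2}D_1$, and apply Lemma 1. ∎

**Lemma 3.** *For non-random $u,v\in\mathbb R^n$,*
$$u'Uv\prec\|u\|(\|v\|_\infty+h_0\|v\|),\qquad|L_{ii}|+\|\mathbf EU-\mathbf E\Theta\|\prec\rho+hh_0.$$

*Proof.* Let $\theta=\|\mathbf EU\|$, and suppose that $\|Jv\|_\infty\prec\psi$. By (6.2) and (F2),
$$u'Uv\prec\|u\|(\psi+\theta\|v\|).$$
Taking $u=N_i$ gives $\|Jv-v\|_\infty\prec\sqrt h(\psi+\theta\|v\|)$. Start from $\psi=\|v\|$ and iterate. As $h\le n^{-\delta}$, a bounded number of steps shows that $\psi=\|v\|_\infty+\theta\|v\|$ is admissible. The choice $u=v=N_i$ then gives $L_{ii}\prec\rho+h\theta$.

Setting $t_i=0$ makes $(Jv)_i$ independent of $t_i$. By (6.2), it changes $(Jv)_i$ by a factor $1+O_\prec(\rho+h\theta)$. The Cauchy–Schwarz inequality gives
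$$u'(\mathbf EU-\mathbf E\Theta\,\mathbf EJ)v=\sum_iu_i\operatorname{Cov}(t_i,(Jv)_i)\prec(\rho+h\theta)\|u\|\|v\|.$$
Since $J=I-NU$ and $\|\mathbf E\Theta\|=O(h_0)$, we obtain $\|\mathbf EU-\mathbf E\Theta\|\prec\rho+h\theta$. Thus $\theta\prec h_0+\rho$. The lemma follows because $\rho\|v\|\le\|v\|_\infty$. ∎

For a unit vector $w\in\mathbb R^q$ put
$$a=Aw,\qquad\alpha=Ja,\qquad g=Je,\qquad V_w=w'Vw.$$
The errors in the next lemma are polynomials of bounded degree in $w$. The bounds therefore hold simultaneously for all $w$.

**Lemma 4.** *(a) We have*
$$e_i-\epsilon_i\prec\sqrt h,\qquad\hat\sigma^2=n^{-1}\sum_i\epsilon_i^2+O_\prec(\omega),\qquad V_w=\sum_ia_i^2\epsilon_i^2+O_\prec(\omega).$$
*(b) If $h_0\le\rho$, then $\alpha_i-a_i\prec\sqrt{h/n}$, $g_i-\epsilon_i\prec\sqrt h$, and*
$$\Gamma:=\sum_i\frac{a_i\alpha_ig_i^2}{1-h_i^2}=V_w-\sum_ia_i^2t_i+O_\prec(\omega).$$

*Proof.* (a) The first bound follows from (F1). Both $\hat\sigma^2$ and $V_w$ are quadratic forms in $\epsilon$ whose matrices have trace one. These matrices are within Frobenius distance $O_\prec(\sqrt{h/n})$ of $I/n$ and $\operatorname{diag}(a_i^2)$ respectively. Apply (F1) to the differences.

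(b) Lemma 3 now gives $u'Uv\prec\|u\|\|v\|_\infty$ and $L_{ii}\prec\rho$. Hence $\|Jv-v\|_\infty\prec\sqrt h\|v\|_\infty$, which bounds $\alpha_i-a_i$. The rows of $JM-I=-H-NUM$ have norm $O_\prec(\sqrt h)$, which bounds $g_i-\epsilon_i$ by (F1).

We next show that, for non-random $v$,
$$\|MUv\|^2=\|v\|^2+O_\prec(\|v\|\|v\|_\infty).\tag{6.3}$$
Write $z=Jv$. Then $Uv=\Theta z$ and $v-HUv=(I-\Lambda\Theta)z$. Subtracting the squared norms gives the exact identity
$$\|MUv\|^2=\|v\|^2-2v'HUv+\sum_j\psi_jz_j^2,\qquad\psi_j=t_j^2-(1-h_jt_j)^2.$$
Lemma 3 bounds $v'HUv$. By (6.1), $\mathbf E\psi_j=O(\rho)$. This is where the variance in (2.2) is used. Setting $t_j=0$ in $z_j$, as in Lemma 3, shows that the last sum has mean $O_\prec(\rho\|v\|^2)$.

By (6.2), resampling $t_j$ changes that sum by at most
$$O_\prec(1)\,|z_j|\,\{|z_j|+|(L(\psi\circ z))_j|\}.$$
The squares of these changes add up to $O_\prec(\|v\|_\infty^2\|v\|^2)$. So (F2) proves (6.3).

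Take $v=N_i$ in (6.3). Since $(MUN_i)_i=\{(1-h_i)t_i+1\}L_{ii}$, we get
$$(JMJ')_{ii}=1-h_i-2(MUN_i)_i+\|MUN_i\|^2=1-h_i^2+O_\prec(\rho).\tag{6.4}$$

Now $\Gamma=\epsilon'B\epsilon$, where $B=MJ'\operatorname{diag}\{a_i\alpha_i/(1-h_i^2)\}JM$ is independent of $\epsilon$. The bounds at the start of (b) give $\|B-\operatorname{diag}(a_i^2)\|_F\prec\sqrt{h/n}$. By (F1), part (a) and (6.4),
$$\Gamma=V_w-1+\operatorname{tr}B+O_\prec(\omega)=V_w-1+a'\alpha+O_\prec(\omega).$$
As $Na=a-\Lambda a$, we have $a'\alpha=1-a'Ua+a'\Lambda Ua$. The last term is $O_\prec(h/\sqrt n)$.

Finally, $a'(U-\Theta)a$ has mean $O_\prec(\rho)$ by Lemma 3. Resampling $t_i$ changes it by $x\alpha_i^2/(1+xL_{ii})-xa_i^2\prec\sqrt h/n$. By (F2), $a'Ua=\sum a_i^2t_i+O_\prec(\omega)$. ∎

For a cubic form $K$ and a vector $\ell$, both $O_\prec(n^{-1/2})$, let $\Psi[K,\ell]$ be the signed measure on $\mathbb R^q$ with Fourier transform
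$$e^{-\|u\|^2/2}\Big\{1-\frac\iota6K(u)-\frac\iota2(1-\|u\|^2)u'\ell\Big\}.$$
Its density is $\phi$ times a cubic polynomial. Say that $F$ *has expansion* $\Psi$ if every $F'$ with $F'-F\prec\omega$ satisfies
$$\sup_{B\in\mathcal C_q}|\mathbf P_*(F'\in B)-\Psi(B)|\prec\omega.$$
For sample statistics we use the same term with $\mathbf P$ in place of $\mathbf P_*$. Put $\ell_n=\mu_3n^{-1}\sum_iA_i$.

**Lemma 5.** *Let $h_0\le\rho$, $c_i=e_i^2/\|e\|^2$ and $Z=\sum c_it_i$. Then $F=V^{-1/2}A'Ue\,(1-Z/2)$ has expansion $\Psi[\kappa K_n,\ell_n]$.*

*Proof.* **Step 1: low frequencies.** We derive a differential equation for the characteristic function, as in Tikhomirov (1980). Let
$$S=a'Ue=\sum_ia_it_ig_i,\qquad\varphi(r)=\mathbf E_*e^{\iota rS}.$$
By (F1), $S\prec1$. In this step, $\simeq$ means equality up to $O_\prec(\omega)(1+|r|)^C$ for a fixed $C$, simultaneously in $r$ and $w$.

Write $\partial_i=\partial/\partial t_i$. By (6.2), $\partial_iS=\alpha_ig_i$, and $\partial_i$ multiplies each of $g_i$, $\alpha_i$ and $L_{ii}$ by $-L_{ii}$. For $f_i=g_ie^{\iota rS}$ this gives
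$$\begin{aligned}\partial_if_i&=(-L_{ii}g_i+\iota r\alpha_ig_i^2)e^{\iota rS},\\ \partial_i^2f_i&=(2L_{ii}^2g_i-4\iota rL_{ii}\alpha_ig_i^2-r^2\alpha_i^2g_i^3)e^{\iota rS}.\end{aligned}$$
Also $\partial_i^3f_i\prec(1+|r|)^3n^{-3/2}$ on the range needed in (F3).

Apply (F3) to each term of $\mathbf E_*Se^{\iota rS}=\sum a_i\mathbf E_*t_if_i$, and let $k_{ji}$ be the cumulants of $t_i$. The contributions are as follows.

* The sum $\sum a_i(k_{1i}-k_{2i}L_{ii})g_i$ is linear in $\epsilon$. Its coefficient vector is independent of $\epsilon$ and has norm $O_\prec(\rho)$. So the sum is $O_\prec(\rho)$ by (F1).
* We have $\sum k_{2i}a_i\alpha_ig_i^2=\Gamma+O_\prec(\rho)$.
* The terms of $\partial_i^2f_i$ containing $L_{ii}$ contribute $O_\prec(\sqrt n\rho^2+|r|\rho)$.
* By Lemma 4 and (F1), $\sum k_{3i}a_i\alpha_i^2g_i^3=\kappa K_n(w)+O_\prec(\omega)$.
* The remainders total $O_\prec((1+|r|)^3/n)$.

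Lemma 4(b) therefore gives
$$\varphi'(r)\simeq-\Big\{rV_w+\frac\iota2\kappa K_n(w)r^2\Big\}\varphi(r)+r\,\mathbf E_*\Big[e^{\iota rS}\sum_ia_i^2t_i\Big].\tag{6.5}$$

Let $d_i\prec1/n$ be functions of the data, and let $f(x)$ be $e^{\iota rx}$ or $\iota rxe^{\iota rx}$. Another application of (F3) and Lemma 4 gives
$$\mathbf E_*\Big[f(S)\sum_id_it_i\Big]\simeq\Big(\sum_id_ia_i\epsilon_i\Big)\mathbf E_*f'(S).\tag{6.6}$$
Since $\sum a_i^3\epsilon_i\prec1/n$, the last term of (6.5) is negligible. Solving the equation, and using $V_w\ge0$ to control the error, we obtain
$$\varphi(r)\simeq\exp\{-V_wr^2/2-\iota\kappa K_n(w)r^3/6\}.$$

Next take $d_i=c_i$ and $f(x)=\iota rxe^{\iota rx}$ in (6.6). Lemma 4(a) and (F1) give $\sum c_ia_i\epsilon_i=w'\ell_n+O_\prec(\omega)$. Moreover $\mathbf E_*f'(S)=\iota r(\varphi+r\varphi')$ and $Z\prec n^{-1/2}$. Hence
$$\begin{aligned}\mathbf E_*e^{\iota rS(1-Z/2)}&\simeq\varphi(r)-\tfrac12\mathbf E_*[Zf(S)]\\ &\simeq e^{-V_wr^2/2}\Big\{1-\frac\iota6\kappa K_n(rw)-\frac\iota2(1-V_wr^2)\,rw'\ell_n\Big\}.\end{aligned}$$
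Choose $rw=V^{-1/2}u$. Then $V_wr^2=\|u\|^2$, and $V-I\prec n^{-1/2}$. Writing $\Psi=\Psi[\kappa K_n,\ell_n]$, we conclude that
$$\sup_u\,(1+\|u\|)^{-C}\,|\mathbf E_*e^{\iota u'F}-\hat\Psi(u)|\prec\omega.\tag{6.7}$$

**Step 2: high frequencies.** We use a Doeblin-type splitting [cf. Bally and Caramellino (2016)]. By (A.3), the law of every $t_i$ dominates $c_0$ times Lebesgue measure on a fixed interval of length $4r_0$, for some $c_0,r_0>0$. Let $\tau=1/\log n$. A uniform variable on the middle half of this interval, plus $\tau$ times a standard normal, has density at most $1/(2r_0)$ and lies in the interval w.o.p.

So, on an enlarged probability space, w.o.p.
$$t_i=t_i^0+\tau\chi_iY_i\quad\text{for all }i.$$
Here the pairs $(t_i^0,\chi_i)$ are independent, $\chi_i$ is Bernoulli with mean $\pi_0=2r_0c_0$, and $Y\sim N(0,I_n)$ is independent of the pairs. All of these are independent of the data.

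Let $B$ have rows $\chi_ie_iA_i'$, so that $B'B=\pi_0I+O_\prec(\sqrt h)$. Put $Q=B(B'B)^{-1/2}$ and $z=Q'Y$. Given the data, $z$ is $N(0,I_q)$ and is independent of $\mathcal F=\sigma(t^0,\chi,Y-Qz)$.

W.o.p. $\Theta=\bar\Theta+\Xi$, where $\bar\Theta$ is $\mathcal F$-measurable and $\Xi=\operatorname{diag}(\tau Qz)$ has norm $O_\prec(n^{-1/2})$. Let bars denote quantities evaluated at $\bar\Theta$. The resolvent identity gives $\|\bar J-J\|\prec n^{-1/2}$ and, in operator norm,
$$U=\bar U+\bar J'\Xi\bar J-\bar J'\Xi\bar L\Xi\bar J+O_\prec(n^{-3/2}).$$

We have $\|e\|\prec\sqrt n$, and $Z$ is affine in $z$ with coefficients $O_\prec(n^{-1/2})$. It follows that $F=\tilde F+O_\prec(1/n)$, where $\tilde F$ is a quadratic polynomial in $z$ with $\mathcal F$-measurable coefficients. Its quadratic coefficients are $O_\prec(n^{-1/2})$.

Lemma 4 gives $\|\bar JA-A\|\prec\sqrt h$ and $\|\bar Je-e\|\prec\sqrt{nh}$. So the matrix of the linear part of $\tilde F$ is
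$$\tau B'Q+O_\prec(\sqrt h)=\tau\sqrt{\pi_0}\,I+O_\prec(\sqrt h).$$

For a vector $l$ and a symmetric matrix $\Omega$, Gaussian integration gives
$$|\mathbf Ee^{\iota(l'z+z'\Omega z)}|\le\exp\{-\|l\|^2/(2+8\|\Omega\|^2)\}.$$
For $u'\tilde F$ we have, w.o.p. and for all $u$, that $\|l\|\ge c\tau\|u\|$ and $\|\Omega\|\le n^{-1/4}\|u\|$. Conditioning on $\mathcal F$ shows that, for all $\varepsilon,k>0$,
$$\sup_{\|u\|\ge n^\varepsilon}|\mathbf E_*e^{\iota u'\tilde F}|\prec n^{-k}.\tag{6.8}$$

**Step 3: inversion.** The bound (6.7) also holds for $\tilde F$. Add an independent $N(0,n^{-2}I_q)$ vector to $\tilde F$. By (6.7), (6.8) and Fourier inversion, the resulting density is uniformly within $O_\prec(\omega)$ of that of $\Psi$.

Integrate over the ball of radius $n^\varepsilon$. Both measures have total mass one, and $|\Psi|$ is negligible outside the ball. Since $\varepsilon$ is arbitrary, their total variation distance is $O_\prec(\omega)$.

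Finally, the $x$-neighbourhood of the boundary of a convex set has $|\Psi|$-measure $O(x)$, uniformly in the set [cf. Bhattacharya and Ranga Rao (1986), Corollary 3.2]. This allows us to pass to any $F'$ with $F'-F\prec\omega$. ∎

The last lemma is the classical case.

**Lemma 6.** *Let $Y_i$ be iid copies of $\epsilon_1$ or of $W_1$, with third moment $k_3$. Let $v_i\in\mathbb R^q$ and $c_i\in\mathbb R$ be independent of them, with $\sum v_iv_i'=I$, $v_i\prec n^{-1/2}$ and $c_i\prec1/n$. Conditionally on these coefficients,*
$$\Big(\sum_iv_iY_i\Big)\Big\{1-\frac12\sum_ic_i(Y_i^2-1)\Big\}$$
*has expansion $\Psi[K,\ell]$, where $K(u)=k_3\sum(u'v_i)^3$ and $\ell=k_3\sum c_iv_i$.*

*Proof.* We follow the same three steps, with $S=\sum(w'v_i)Y_i$. Fact (F3) gives $\varphi'\simeq-\{r+\iota K(w)r^2/2\}\varphi$ directly. Taylor expansion in $Y_i$ gives
$$\mathbf E[(Y_i^2-1)f(S)]=k_3(w'v_i)\mathbf Ef'(S)+O_\prec(1/n)(1+|r|)^C,$$
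which replaces (6.6). This proves (6.7).

In Step 2, split the $Y_i$ and let $B$ have rows $\chi_iv_i'$. The statistic is then a cubic polynomial in $z$. Its linear coefficient is $\tau\sqrt{\pi_0}I+O_\prec(n^{-1/2})$, its quadratic coefficients are $O_\prec(n^{-1/2})$, and its cubic coefficients are $O_\prec(1/n)$. So (6.8) holds after dropping the cubic part. Step 3 is unchanged. ∎

### 6.3 Proof of results

**Proof of Theorems 1 and 3.** In both cases $h_0\le\rho$. By Markov's inequality, $\mathbf P_*(\mathcal E^c)=O_p(\rho)$, so we may work on $\mathcal E$. Lemmas 2 and 4(a) give
$$R_n=A'\epsilon\Big\{1-\frac1{2n}\sum_i(\epsilon_i^2-1)\Big\}-\lambda_nb+O_\prec(\omega).$$

In the notation of Lemma 5,
$$\sigma^{*2}/\hat\sigma^2=1+\sum_ic_iW_i=1+Z+O_\prec(h_0+h/\sqrt n).$$
By Lemma 3, $\lambda_n^*A'U\zeta_0\prec\rho$. Hence
$$R_n^*=F-(\lambda_n^*-\lambda_n)b+O_\prec(\omega).$$

Put $d=(\lambda_n^*-2\lambda_n)b$, so that $\|d\|=O(n^{-\delta})$. Since $\mathcal C_q$ is translation invariant, Lemmas 5 and 6 yield
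$$\Delta_n=\sup_{B\in\mathcal C_q}\big|\Psi[\kappa K_n,\ell_n](B+d)-\Psi[K_n,\ell_n](B)\big|+O_p(n^{-1/2-\delta/3}).$$
Expanding in $d$, the supremum is $E_n+O(\|d\|^2+\omega)$, where
$$E_n=\sup_{B\in\mathcal C_q}\Big|\int_B\Big[-d'x+\frac{(\kappa-1)\mu_3}6\sum_i\big\{(x'A_i)^3-3\|A_i\|^2x'A_i\big\}\Big]\phi(x)\,dx\Big|.$$

The map $f\mapsto\sup_B|\int_Bf\phi|$ is a norm on polynomials of degree at most three. It is therefore equivalent to the $L^2(\phi)$ norm, in which the two terms in brackets are orthogonal. Thus $E_n\asymp\|d\|+|\kappa-1|\|K_n\|$, and $\|d\|^2=o(1)E_n$. If the cubic term vanishes, a half-space attains the supremum and $E_n=\|d\|/\sqrt{2\pi}$. ∎

**Proof of Corollary 1.** By the preceding proof, the laws of both pivots are within $O_p(n^{-1/2+\varepsilon})$ of $N(-\lambda_nb,I)$ on $\mathcal C_q$. On $\mathcal E$, the pivots differ from $\Sigma^{-1/2}T_n$ and $\Sigma^{-1/2}T_n^*$ by $O_\prec(n^{-1/2})$. The boundary estimate in Step 3 completes the proof. ∎

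**Proof of Theorem 2.** For plain weights, $\mathbf Et_i=-h_i+O(h^2)$. By Lemma 3, $\|\mathbf EU+\Lambda\|\prec\rho+h^2$. So (F1) gives
$$\mathbf E_*A'Ue=-A'\Lambda M\epsilon+O_\prec(\rho+h^2).$$
On $\mathcal E$, Lemmas 2 and 4(a) give
$$R_n^*=A'Ue-(\lambda_n^*-\lambda_n)b+\lambda_n^*A'U\zeta_0+O_\prec(n^{-1/2}).$$
The right side is $O_\prec(1)$, and its second and third terms do not involve the data.

Fix $\varepsilon<\delta$ and clip both pivots at $\pm n^\varepsilon$. The means of the clipped variables, under $\mathbf P_*$ and $\mathbf P$ respectively, differ by at most $2n^\varepsilon\Delta_n$. Therefore, for some non-random $m_n$,
$$2n^\varepsilon\Delta_n\ge|A'\Lambda M\epsilon-m_n|-O_p\{n^\varepsilon(n^{-1/2}+h^2)\}.$$
The last term is $o_p(\nu_n)$.

The variable $Y=A'\Lambda M\epsilon-m_n$ satisfies $\mathbf EY^2=\nu_n^2+m_n^2$ and $\mathbf EY^4\le C(\mathbf EY^2)^2$. By the Paley–Zygmund inequality, $\mathbf P(|Y|\ge\nu_n/2)$ is bounded away from zero. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

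**Proof of Theorem 4.** W.o.p. $\hat\epsilon=e+\zeta$, where $H\zeta=\zeta$ and $\|\zeta\|=O(n^{-\delta})$. In particular, $\hat\epsilon_i-\epsilon_i\prec\sqrt h$.

The bootstrap initial estimator is $\hat\beta+X_1^+(\hat\epsilon\circ W)$, which is within $O_\prec((n\eta_n)^{-1/2})$ of $\beta$ in sup norm. The argument of Lemma 2 shows that both Alasso fits have the signs of $\beta$ w.o.p. The bias corrections of DGL then cancel the penalty terms exactly. With $a=A$ and $z=H(\hat\epsilon\circ W)$, their pivots become
$$\check R_n=\frac{a'\epsilon}{\|e\|/\sqrt n},\qquad\check R_n^*=\frac{\sum a_i\hat\epsilon_iW_i}{(\sum a_i^2\hat\epsilon_i^2)^{1/2}}\cdot\frac{\|e\|}{\{\sum(\hat\epsilon_i-z_i)^2W_i^2\}^{1/2}}.\tag{6.9}$$

Let $Y=\sum(z_i^2-2\hat\epsilon_iz_i)W_i^2$. We have $z_i\prec\sqrt h$. Resampling $W_j$ changes $Y$ by at most
$$O_\prec(1)\big\{\sqrt h+\big|\big(H((z-\hat\epsilon)\circ W^2)\big)_j\big|\big\}.$$
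Since $H(\hat\epsilon\circ W^2)=\zeta+H(\hat\epsilon\circ(W^2-1))$, the squares of these changes add up to $O_\prec(nh)$. By (F2), $Y-\mathbf E_*Y\prec\sqrt{nh}$.

Put $m_4=\mathbf EW_1^4>1$. Using $\mathbf EW_1^3=1$, direct calculation gives
$$\theta^*:=\frac{\mathbf E_*\sum(\hat\epsilon_i-z_i)^2W_i^2}{\|e\|^2}=\frac{\sum\hat\epsilon_i^2\{1-h_i+(m_4-1)h_i^2\}}{\|e\|^2}.$$
Up to $O_\prec(\omega)$, the variable $\sqrt{\theta^*}\check R_n^*$ is therefore the statistic of Lemma 6, with
$$v_i=a_i\hat\epsilon_i\Big/\Big(\sum_ja_j^2\hat\epsilon_j^2\Big)^{1/2},\qquad c_i=\hat\epsilon_i^2/(\theta^*\|e\|^2).$$
The corresponding $K$ and $\ell$ are within $O_\prec(\omega)$ of $K_n$ and $\ell_n$. So $\sqrt{\theta^*}\check R_n^*$ has expansion $\Psi[K_n,\ell_n]$. By Lemmas 4(a) and 6, so does $\sqrt\theta\check R_n$, where $\theta=1-p_0/n$.

Finally, (F1) gives
$$\theta^*-\theta=\frac{\sum(h_i-p_0/n)^2+(m_4-1)\sum h_i^2(1-h_i)}{n-p_0}+O_\prec(\omega).$$
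The fraction is of exact order $n^{-1}\sum h_i^2$. Two centered normal laws with variances near one are at a distance comparable to the difference of their variances. The rescaling changes the non-Gaussian part of $\Psi$ by only $O_\prec(\omega)$. This proves the expansion of $\check\Delta_n$. The last assertion follows from $\sum h_i^2\ge p_0^2/n$. ∎

## 7 Conclusion

The naive perturbation bootstrap for the Alasso has two centering errors. The one due to shrinkage disappears when the bootstrap penalty is doubled. The one due to unequal leverages matters beyond $p_0=n^{1/2}$ and disappears under the transformation (2.2). With both corrections, and with perturbations of unit skewness, random weighting is second-order correct for up to $n^{1-\delta}$ active covariates. We have not determined whether the coherence condition in (A.1) is sharp, and we have not studied finite-sample performance.
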